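\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\setcitestyle{round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\qh}{\widehat q}
\newcommand{\Fh}{\widehat F}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}

\begin{document}

\begin{center}
{\LARGE\bf Predictive inference for time series:\\[4pt] how many time points must a switch coefficient see?}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
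\end{center}

\begin{abstract}
Barber and Pananjady showed that split conformal prediction with $n$ calibration points loses only about $\tau/n$ coverage on a stationary series with mixing time $\tau$. Their switch coefficient, like the $\beta$-mixing coefficient, constrains the joint law of nearly all the scores. We ask how much of this fast rate survives if only $k$ scores at a time are constrained. For every $k$ up to a constant multiple of $n$, we construct a stationary series in which any $k$ scores are exactly iid, and on which the loss is nevertheless of order at least $n^{-2/3}k^{-1/3}$. Thus no condition on boundedly many time points gives a rate better than $n^{-2/3}$, and the rate $1/n$ requires a condition on a constant fraction of the sample. We prove a matching upper bound, up to logarithmic factors, for all $k\ge\log^3n$. For pairwise independent stationary series, we show that the sharp rate is $n^{-5/8}$, again up to logarithmic factors. The upper bound for fixed $k$ extends to dependent series under a mixing condition on only $k$ time points.
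\end{abstract}

\section{Introduction}

Split conformal prediction \citep{papadopoulos,vovk} turns a forecast into a prediction set, with guaranteed coverage when the data are exchangeable. For a time series, some other assumption has to take the place of exchangeability. We would like the resulting loss of coverage to be small, and we would like the assumption to ask for little knowledge of the process.

\citet{bp} made substantial progress on the first goal. For a stationary series with mixing time $\tau$, they bounded the loss by about $\tau/n$, where concentration arguments had given $\sqrt{\tau/n}$. Their bound is expressed through a \emph{switch coefficient}, which is a total variation distance between two vectors of nearly $n$ scores.

Much of time series analysis, by contrast, deals with a few time points at once, through correlations, joint laws of pairs, or cumulants of bounded order. Such information is enough for concentration. One might expect it to be enough for the fast rate too, since marginal coverage error is a bias, and the bias of a smooth statistic is governed by low-order moments. We show that this expectation is wrong, and we determine what such information does give.

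\subsection{The predictive inference problem}

Let $S=(S_t)_{t\in\Z}$ be the stationary sequence of scores produced by a pretrained score function, for instance $S_t=|Y_t-\widehat f(X_t)|$. The predictor may have memory, in which case $n$ below counts the available calibration scores. Fix $\alpha\in(0,1)$ and write
\[p=1-\alpha,\qquad r=\lceil p(n+1)\rceil,\qquad \qh_t=\text{the $r$-th smallest of }S_{t-n},\dots,S_{t-1},\]
with $\qh_t=\infty$ if $r>n$. The split conformal set at time $n+1$ contains the response exactly when $S_{n+1}\le\qh_{n+1}$. Its coverage error is
\[\err_n(S)=\PP\{S_{n+1}\le \qh_{n+1}\}-(1-\alpha),\]
and we call $-\err_n(S)$ the loss. Every nonnegative sequence is a sequence of absolute residuals (take $\widehat f=0$ and $Y_t=S_t$), so we work directly with scores.

For iid continuous scores, $0\le\err_n\le 1/n$. Our question is how large the error can be if we only know that any $k$ of the scores behave like iid scores.

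\subsection{A motivating calculation}

The following heuristic explains both the answer and the construction. Start with iid uniform scores. Over $b$ time steps, the threshold $\qh_t$ moves by about $\sqrt b/n$. Suppose we cut a long block of scores into pieces of length $b$ and exchange neighboring pieces. Then roughly one score in every $n/\sqrt b$ changes from covered to uncovered, or the reverse. By making the exchange only when it does harm, we create one extra miss per block of length $n/\sqrt b$.

The decision to exchange depends on the position of the threshold at resolution $\sqrt b/n$. Now $kb$ fresh observations move the threshold by $\sqrt{kb}/n$, and the first $k$ moments of a binomial variable say little about its position at $1/\sqrt k$ times its standard deviation. So one decision in every $kb$ steps can be concealed from all sets of $k$ coordinates. Equating $kb$ with $n/\sqrt b$ gives $b=(n/k)^{2/3}$ and a loss of $\sqrt b/n=n^{-2/3}k^{-1/3}$.

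\subsection{Related work}

\paragraph{Coverage of split conformal prediction under dependence.} \citet{oliveira} obtained a loss of order $\sqrt{\tau/n}$, up to logarithms, under $\beta$-mixing. The closest work to ours is that of \citet{bp}, who obtained the fast rate and a lower bound in terms of $\beta$-mixing coefficients. The dependence in their example is visible in pairs of scores, so it does not bear on our question. \citet{zhai} replace mixing by functional dependence, and obtain the rate $n^{-1/3}$, or $n^{-1/2}$ under density assumptions. See also \citet{ramos} on calibration-conditional coverage and \citet{jiang} on the jackknife.

\paragraph{Limited independence.} \citet{bgp} study Boolean functions of $k$-wise independent bits, using the duality between such laws and approximation by polynomials of degree $k$. We use that duality and, as in their example of a majority of majorities, we accumulate small biases over separate blocks. One of our upper bounds uses smoothing by band-limited functions followed by Taylor expansion, a method of \citet{knw} and \citet{dkn}. Our pairwise example cancels positive correlations against balanced signs, a device also used by \citet{narayanan}.

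Ranks under limited independence arise in min-wise hashing \citep{indyk,knudsen}, where one distinguished key may be treated differently from all the others. Stationarity rules this out: every score is a test point for its own window and a calibration point for the next $n$ windows. Stationary $k$-wise independent sequences are known to be able to violate the central limit theorem \citep{janson,bradley}. We know of no earlier work that finds the rates below for ranks in such sequences.

\subsection{Contributions and organization}

\begin{itemize}
\item We construct stationary $k$-wise independent scores with loss at least $cn^{-2/3}k^{-1/3}$, for all $2\le k\le cn$. All switch coefficients restricted to $k$ coordinates vanish for these scores.
\item We show that this rate is sharp, up to logarithmic factors, when $k\ge\log^3n$.
\item For fixed even $k$, we prove a guarantee with exponent $(2k+1)/(3k+2)$ under a $k$-point mixing condition. A second construction shows that the exponent $5/8$ obtained for $k=2$ is sharp.
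\end{itemize}
Section~\ref{sec:coef} defines the restricted coefficients, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Quantifying dependence through $k$ time points}\label{sec:coef}

\subsection{The $k$-point switch coefficients}

We first recall the deletion operations of \citet{bp}. Let $\bw=(w_1,\dots,w_m)$ and $0\le\tau<m$. For $1\le j<m-\tau$, put
\[\Delta^0_{j,\tau}(\bw)=(w_1,\dots,w_{m-\tau-j},w_{m-j+1},\dots,w_m),\qquad \Delta^1_{j,\tau}(\bw)=(w_{j+\tau+1},\dots,w_m,w_1,\dots,w_j).\]
For $m-\tau\le j\le m$, put $\Delta^0_{j,\tau}(\bw)=(w_{\tau+1},\dots,w_m)$ and $\Delta^1_{j,\tau}(\bw)=(w_{j-m+\tau+1},\dots,w_j)$. With $\bS=(S_1,\dots,S_{n+1})$, their Theorem~1 reads
\begin{equation}\label{eq:bp}
-\err_n(S)\le\min_{0\le\tau\le n}\Big\{\frac{\tau}{n+1}+\frac1{n+1}\sum_{j=1}^{n+1}\dtv\big(\Delta^0_{j,\tau}(\bS),\Delta^1_{j,\tau}(\bS)\big)\Big\}.
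\end{equation}
We restrict the comparison in \eqref{eq:bp} to $k$ coordinates, and do the same for mixing.

\begin{definition}[The $k$-point coefficients]
The $k$-point switch coefficients of $S$ are the numbers
\[\Psi^{(k)}_{j,\tau}(\bS)=\max_{|I|\le k}\dtv\big(\Delta^0_{j,\tau}(\bS)_I,\,\Delta^1_{j,\tau}(\bS)_I\big),\]
where $\bS=(S_1,\dots,S_m)$ may have any length and $I$ is a set of coordinates. If $F$ is the law of $S_0$, the $k$-point mixing coefficient is
\[\beta^{(k)}(\tau)=\sup\big\{\dtv\big(\mathrm{Law}(S_{t_1},\dots,S_{t_k}),F^{\otimes k}\big):\ t_{i+1}-t_i>\tau\text{ for all }i\big\}.\]
\end{definition}

\noindent For $k\ge m$ we recover the original switch coefficient. Also $\beta^{(k)}(\tau)\le(k-1)\beta(\tau)$, where $\beta$ is the usual mixing coefficient of the infinite sequence.

\subsection{Connection to $k$-wise independence}

A sequence is \emph{$k$-wise independent} if any $k$ of its entries are independent. For a stationary sequence, this says that $\beta^{(k)}(0)=0$. It is also nearly equivalent to the vanishing of the $k$-point switch coefficients.

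\begin{proposition}\label{prop}
Let $S$ be stationary and $k\ge2$. If $S$ is $k$-wise independent, then all its $k$-point switch coefficients are zero. Conversely, if these coefficients are all zero, then almost every ergodic component of $S$ is $\lfloor k/2\rfloor$-wise independent.
\end{proposition}

\noindent The proof is in Section~\ref{pf:prop}. In view of this result, $k$-wise independent sequences are the test case for any $k$-point version of \eqref{eq:bp}.

\section{Main results}\label{sec:main}

Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$, and $n\ge3$.

\subsection{A lower bound for every $k$}

\begin{theorem}\label{thm:lower}
For all integers $2\le k\le cn$, there is a stationary $k$-wise independent sequence $S$ with $\mathrm{Unif}[0,1]$ marginals such that
\[\err_n(S)\le-c\,n^{-2/3}k^{-1/3}.\]
There is another such sequence with $\err_n(S)\ge c\,n^{-2/3}k^{-1/3}$.
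\end{theorem}

\noindent The proof is in Section~\ref{pf:lower}. The example is a rearrangement of an iid sequence in which no entry moves more than $(n/k)^{2/3}$ positions.

The theorem applies to any assumption on a stationary series that involves only its $k$-dimensional marginals and holds for iid uniform scores. No such assumption can guarantee a loss below $cn^{-2/3}k^{-1/3}$. In particular, a version of \eqref{eq:bp} with $\Psi^{(k)}$ in place of the full coefficient, even with an added term $O(1/n)$, requires $k$ to be of order $n$.

The example depends on $n$, but the obstruction persists for a single process.

\begin{corollary}\label{cor:single}
Fix $k\ge2$ and a sequence $\epsilon_n\to0$. There is a stationary $k$-wise independent $S$ with uniform marginals such that $|\err_n(S)|\ge\epsilon_nn^{-2/3}$ for infinitely many $n$.
\end{corollary}

\noindent The proof is in Section~\ref{pf:single}.

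\subsection{A matching upper bound}

\begin{theorem}\label{thm:upper}
Let $\log^3n\le k\le n$, and let $S$ be stationary and $k$-wise independent. Then
\[-\err_n(S)\le C\,n^{-2/3}k^{-1/3}\log^Cn.\]
If the marginal distribution is continuous, the same bound holds for $|\err_n(S)|$.
\end{theorem}

\noindent The proof is in Section~\ref{pf:upper}. Applying the theorem to each ergodic component, and using Proposition~\ref{prop} and Theorem~\ref{thm:lower}, we get the answer to the question in the title.

\begin{corollary}
Let $3\log^3n\le k\le cn$. Over stationary sequences whose $k$-point switch coefficients are all zero, the supremum of the loss lies between $cn^{-2/3}k^{-1/3}$ and $Cn^{-2/3}k^{-1/3}\log^Cn$.
\end{corollary}

\subsection{Coverage guarantee for a fixed number of time points}

For fixed $k$ we use a different argument, which also allows arbitrary dependence at short lags.

\begin{theorem}\label{thm:fixed}
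Let $k\ge2$ be even and let $S$ be stationary. With $C$ depending only on $\alpha$ and $k$,
\[-\err_n(S)\le C\log^Cn\cdot\min_{0\le\tau<n}\Big\{\Big(\frac{\tau+1}{n}\Big)^{\frac{2k+1}{3k+2}}+\beta^{(k)}(\tau)^{1/k}\Big\}.\]
If the marginal distribution is continuous, the same bound holds for $|\err_n(S)|$.
\end{theorem}

\noindent The proof is in Section~\ref{pf:fixed}. The exponents $\frac58,\frac9{14},\frac{13}{20},\dots$ increase to $\frac23$. Hence Theorems~\ref{thm:lower}--\ref{thm:fixed} show that, whenever $k\to\infty$ with $k\le cn$, the worst loss for stationary $k$-wise independent scores is $n^{-2/3+o(1)}k^{-1/3}$.

If pairs of scores decouple geometrically fast, the theorem gives the rate $n^{-5/8}$ up to logarithms, with no density assumption. This is faster than the rates of \citet{oliveira} and \citet{zhai}, although the power $1/k$ makes our bound less favorable when dependence decays slowly.

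As an example, let $S_t=|W_t|$ for a stationary Gaussian sequence $W$ with autocorrelation $\rho$. Pinsker's inequality gives $\beta^{(k)}(\tau)\le C_k\sup_{t>\tau}|\rho(t)|$. If the spectral density is infinitely differentiable on the circle, it follows that $|\err_n(S)|\le n^{-2/3+o(1)}$. This holds even if the density vanishes on an interval, in which case $W$ is determined by its past and is not $\beta$-mixing.

\subsection{How much can be lost under pairwise independence?}

The gap between $5/8$ and $2/3$ reflects a second way to lose coverage.

\begin{theorem}\label{thm:pair}
For every $n\ge C$, there is a stationary pairwise independent sequence $S$ with uniform marginals such that $\err_n(S)\le-c\,n^{-5/8}$.
\end{theorem}

\noindent The proof is in Section~\ref{pf:pair}. In Theorem~\ref{thm:lower}, each concealed decision changes the fate of about one score. Here each decision pushes about $n^{1/8}$ scores across the threshold together, and the resulting correlations are cancelled elsewhere. With Theorem~\ref{thm:fixed}, this determines the worst loss under pairwise independence up to logarithmic factors.

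\section{Discussion}\label{sec:disc}

The high dimension of the switch coefficient is necessary for the fast rate. Stationarity together with information about finitely many time points improves on $n^{-1/2}$, but cannot pass $n^{-2/3}$. Beyond that point, up to logarithms, halving the worst loss requires constraining eight times as many time points.

We have not determined the exponent for a fixed $k\ge3$. It lies between $(2k'+1)/(3k'+2)$ and $2/3$, where $k'=2\lfloor k/2\rfloor$. We have not optimized the logarithmic factors or the power of $\beta^{(k)}$. Finally, all our results concern the standard split conformal threshold with a pretrained score, and they make no claim about other calibration rules.

\appendix
\section{Proofs}\label{app}

The four theorems come first. The lemmas they use are stated where needed and proved in Section~\ref{pf:lemmas}. We may always take $n$ to be large. We write $x\lesssim y$ for $x\le Cy\log^Cn$, and $x\asymp y$ for equality up to constant factors.

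\paragraph{A reduction for the upper bounds.} Let $F$ be the marginal distribution function, and put $U_t=F(S_t-)+\zeta_t\{F(S_t)-F(S_t-)\}$ with independent uniform $\zeta_t$. Then $U$ is stationary with uniform marginals, and its coefficients $\beta^{(k)}$ are no larger than those of $S$. Since $S_t=F^{-1}(U_t)$ almost surely, coverage for $U$ implies coverage for $S$. The converse also holds if $F$ is continuous. So in Theorems~\ref{thm:upper} and~\ref{thm:fixed} it suffices to bound $|\err_n(U)|$.

\paragraph{A device for the lower bounds.} Both constructions start from an iid uniform sequence $V$. Let $\eta=\min(p,1-p)/2$. Call a value \emph{central} if it lies in $(\eta,1-\eta)$, and \emph{extreme} otherwise. For a time interval $A$, let $m$ be the number of extreme entries in $A$, and let $X$ be the number of these that are at most $\eta$. Let $\cG$ be the $\sigma$-field that reveals all of $V$, except that for each extreme entry in $A$ it reveals only $\min(V_s,1-V_s)$. Given $\cG$, the variable $X$ is a sum of $m$ independent fair bits.

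Suppose $w$ is a bounded $\cG$-measurable function on $\{0,\dots,m\}$ with $\E[w(X)P(X)\mid\cG]=0$ for every polynomial $P$ of degree at most $k$. Then
\begin{equation}\label{eq:hide}
\E[w(X)\mid\cG,(V_s)_{s\in I}]=0\qquad\text{for every $I\subseteq A$ with $|I|\le k$}.
\end{equation}
Indeed, given $\cG$ and $X$, a product of $j$ distinct bits has mean $\binom Xj/\binom mj$, a polynomial of degree $j$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\paragraph{Step 1: the blocks.} Let $\epsilon$ be a small constant, to be chosen in terms of $\alpha$, with $1/\epsilon$ an integer. The constants $c,C$ in this proof do not depend on $\epsilon$. Set
\[u=\lfloor\epsilon^2(n/k)^{1/3}\rfloor,\qquad b=u^2,\qquad H=u/\epsilon,\qquad \ell=2kb/\epsilon^4,\qquad\theta=\ell u/n.\]
By taking the constant in the theorem small enough, we can make $u$ as large as we like in terms of $\alpha$ and $\epsilon$. Then $\epsilon^2/4\le\theta\le2\epsilon^2$ and $\ell\le n/4$.

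Starting at time $1$, lay out consecutive intervals $A_1,B_1,\dots,A_J,B_J$ of length $\ell$, where $J=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. They lie in $[1,n]$. Repeat this layout with period $2n$. To \emph{switch} a block $B$ means to cut it into pieces of length $b$ and exchange the first with the second, the third with the fourth, and so on. Our sequence is obtained from $V$ by switching some of the $B$-blocks.

\paragraph{Step 2: the effect of one switch.} Fix a pair $(A,B)=(A_j,B_j)$, and define $m,X,\cG$ from $A$. For $t\in B$, let $R_t$ be the number of entries smaller than $V_t$ among its $n$ predecessors in $V$. Let $R'_t$ be the corresponding number for the same entry $V_t$ after $B$ is switched. Thus
\[R_t=\#\{s\in W_t:V_s<V_t\},\qquad R'_t=\#\{s\in W'_t:V_s<V_t\}.\]
Here $W_t,W'_t$ are deterministic sets of size $n$ that contain $A$, omit $t$, and satisfy $|W_t\setminus W'_t|=b$. The entry is covered when its count is less than $r$. For $v\in\Z$, put
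\[d_t(v)=\One{R_t<r+v}-\One{R'_t<r+v}.\]

\begin{lemma}\label{lem:flip}
For distinct $s,t\in B$ and all $v\in\Z$:
\begin{enumerate}
\item[(a)] $\E|d_t(0)|\le Cu/n$ and $\E\big[|d_t(0)|\One{V_t\text{ central}}\big]\ge cu/n$;
\item[(b)] $\E|d_t(0)d_s(v)|\le Cu^2/n^2$;
\item[(c)] $\sum_{v\in\Z}\E|d_t(0)d_t(v)|\le Cu^2/n$.
\end{enumerate}
\end{lemma}

If $V_t$ is central, then $R_t-X$ and $R'_t-X$ are determined by $\cG$. Hence there is a $\cG$-measurable function $D:\Z\to\Z$ with
\[D(X-v)=\sum_{t\in B}d_t(v)\One{V_t\text{ central}}\qquad\text{for all }v\in\Z.\]
A sum of $K$ signs has absolute value at least $K-K(K-1)$. So parts (a) and (b) give
\[c\theta-C\theta^2\le\E|D(X)|\le C\theta.\]
Define $\sigma=\operatorname{sign}D$, with $\operatorname{sign}0=0$, and
\[h(x)=\sigma(x)-\frac1H\sum_{v=1}^H\sigma(x-v).\]
Then $|h|\le2$. Since $|\sigma|\le|D|$, parts (b) and (c) give
\begin{equation}\label{eq:hD}
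\E[h(X)D(X)]\ge\E|D(X)|-\frac1H\sum_{v=1}^H\sum_{s,t\in B}\E|d_t(0)d_s(v)|\ge c\theta-C\theta^2-C\epsilon\theta.
\end{equation}

\paragraph{Step 3: concealing the decision.} We now correct $h$ so that it is exactly orthogonal to polynomials of degree $k$. The tool is a binomial analogue of the weighted Markov--Bernstein inequalities of \citet{freud}.

\begin{lemma}\label{lem:bern}
Let $m,k\ge1$, let $\mu$ be the mass function of $\Bin(m,\frac12)$, and let $P$ be a polynomial of degree at most $k$. Then $g=\mu P$ satisfies, with an absolute constant $C$,
\[\sum_{x\in\Z}|g(x+1)-g(x)|\le C\sqrt{k/m}\,\sum_{x\in\Z}|g(x)|.\]
\end{lemma}

On the event $m\ge\eta\ell$ we have $H\sqrt{k/m}\le C\epsilon$. So on this event, for every such $P$,
\[\big|\E[h(X)P(X)\mid\cG]\big|=\Big|\frac1H\sum_{v=1}^H\sum_x\sigma(x)\{g(x)-g(x+v)\}\Big|\le C\epsilon\,\E\big[|P(X)|\,\big|\,\cG\big].\]
By the Hahn--Banach theorem in $L^1(\mu)$, there is a function $h^*$ on $\{0,\dots,m\}$ with $|h^*|\le C\epsilon\le1$ such that $h-h^*$ is orthogonal to all these polynomials. Only finitely many pairs $(m,h|_{\{0,\dots,m\}})$ can occur, and we fix one $h^*$ for each. Set $w=(h-h^*)/3$ if $m\ge\eta\ell$, and $w=0$ otherwise. Then $|w|\le1$, property \eqref{eq:hide} holds, and $w(X)$ depends only on the entries of $V$ up to the end of $B$.

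We have $\PP\{m<\eta\ell\}\le e^{-c\ell}$. Also, if $d_t(0)\ne0$ and $V_t$ is extreme, then the $r$-th order statistic over $W_t$ or over $W'_t$ is extreme, which has probability at most $Ce^{-cn}$. Together with \eqref{eq:hD}, this gives
\begin{equation}\label{eq:gain}
\E\Big[w(X)\sum_{t\in B}d_t(0)\Big]\ge c\theta-C\theta^2-C\epsilon\theta-C\ell e^{-c\ell}\ge\frac{c\theta}2,
\end{equation}
once we choose $\epsilon$ small and then $u$ large.

For every $B$-block, independently given $V$, toss a coin that lands heads with probability $(1+w(X))/2$, and switch the block if it does. Call the resulting sequence $U$.

\paragraph{Step 4: $k$-wise independence.} Fix a set $T$ of $k$ times. Let $\mathcal H$ be generated by the entries of $V$ that lie in $T$ or in a $B$-block. List in time order the $B$-blocks that meet $T$. By \eqref{eq:hide}, the coin of each is fair given $\mathcal H$ and the earlier coins, because the earlier coins depend only on their own randomization and on entries preceding its $A$-block. So these coins are jointly independent of $\mathcal H$. Given the coins, $(U_t)_{t\in T}$ consists of $k$ distinct specified entries of $V$, all $\mathcal H$-measurable. It is therefore iid uniform.

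\paragraph{Step 5: coverage.} Consider a time $t\in[1,2n]$ outside the $B$-blocks. A switch of a block lying wholly inside or wholly outside $[t-n,t-1]$ has no effect on coverage at $t$. At most one block $B_j$ is cut by this window, and then $t-n\in B_j$, so the window misses $A_j$. In that case, coverage is determined by the coin of $B_j$ and by $(V_s)_{s\notin A_j}$. These are independent by \eqref{eq:hide}, and either value of the coin yields an iid window. So in all cases the coverage probability at $t$ is exactly $r/(n+1)$.

For a time in $B_j$, the window starts in the untouched interval $[1-n,0]$ and contains all of $B_1,\dots,B_{j-1}$. Thus only the switch of $B_j$ matters. The number of covered times in $B_j$ is $\sum_t\One{R_t<r}$ without the switch and $\sum_t\One{R'_t<r}$ with it. Each of these sums has mean $\ell r/(n+1)$. The expected number of covered times in $B_j$ is therefore
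\[\frac{\ell r}{n+1}-\frac12\,\E\Big[w(X)\sum_{t\in B_j}d_t(0)\Big].\]

Let $S$ be $U$ shifted by an independent uniform element of $\{1,\dots,2n\}$. Then $S$ is stationary and $k$-wise independent, and its coverage is the average coverage of $U$ over a period. By \eqref{eq:gain},
\[\err_n(S)\le\frac1n-\frac{cJ\theta}{n}\le\frac1n-\frac{cu}{4n}.\]
Since $u$ is large and $u\ge\frac12\epsilon^2(n/k)^{1/3}$, the first claim follows. Replacing $w$ by $-w$ gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

We split the coverage indicator into components of different widths. For each component, we average over as many test times as $k$-wise independence can control.

Write $N_t(x)=\#\{s\in[t-n,t-1]:U_s<x\}$ and $R_t=N_t(U_t)$, so that coverage at time $t$ means $R_t<r$. Let $\E_0$ denote expectation for an iid uniform sequence. The following comparison is an instance of the method of \citet{knw}.

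\begin{lemma}\label{lem:taylor}
Let $j\ge2$ be even and let $(U_s)$ be $j$-wise independent and uniform. Let each of $L_1,\dots,L_a$ be a constant plus a finite sum $\sum_sg_s(U_s)$ with $|g_s|\le1$, and have variance at most $v$. Let $f$ satisfy $\|f^{(i)}\|_\infty\le(2/H)^i$ for all $i\ge0$. If $H\ge C_0a(1+\sqrt{v/j})$ for a suitable absolute constant $C_0$, then
\[\Big|\E\prod_{i=1}^af(L_i)-\E_0\prod_{i=1}^af(L_i)\Big|\le2^{-j}.\]
\end{lemma}

We use the lemma with an even $j\in[k/4,k/2]$, after conditioning on at most $k/2$ entries. The remaining entries are then still $j$-wise independent and uniform.

\paragraph{Step 1: smoothing.} Put $m=\lceil\log n\rceil$ and $\lambda=m^3$. Let $K$ be the probability density proportional to $\{\sin(x/\lambda)/(x/\lambda)\}^{2\lambda}$, and set
\[\phi_H(x)=\int_{x/H}^\infty K,\qquad\psi_H=\phi_H-\phi_{2H}.\]
Then $\phi_H(x)+\phi_H(-x)=1$, and $|\phi_H(x)-\One{x<0}|\le e^{-\lambda}$ for $|x|\ge3\lambda H$. Hence $\psi_H$ is odd, and $|\psi_H(x)|\le2e^{-\lambda}$ for $|x|\ge6\lambda H$. Both functions are entire of exponential type at most $2/H$ and are bounded by $1$ on the real line. By Bernstein's inequality for such functions, they satisfy the derivative condition of Lemma~\ref{lem:taylor}.

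Let $H_0=\lceil\lambda(n/k)^{1/3}\rceil$. Up to an error $e^{-\lambda}$, the indicator $\One{R_0<r}$ lies between the two variables $\phi_{H_0}(R_0-\rho)$ with $\rho=r\pm3\lambda H_0$. It therefore suffices to show, for either $\rho$, that
\begin{equation}\label{eq:goal}
|\E\phi_{H_0}(R_0-\rho)-p|\lesssim n^{-2/3}k^{-1/3}.
\end{equation}
Let $H_*$ be the first of $H_0,2H_0,4H_0,\dots$ that is at least $\lambda\sqrt{n/k}$. Then $\phi_{H_0}=\phi_{H_*}+\sum_H\psi_H$, where the sum is over the $O(\log n)$ earlier terms of this list.

Condition on $U_0$ and apply Lemma~\ref{lem:taylor} with $a=1$ and $v=n$. This shows that $\E\phi_{H_*}(R_0-\rho)$ is within $2^{-k/4}$ of its iid value. For iid data, $R_0$ is uniform on $\{0,\dots,n\}$, so by symmetry that value is $(\rho+\frac12)/(n+1)+O(e^{-\lambda})$. This is $p+O(\lambda H_0/n)$, as \eqref{eq:goal} requires. It remains to bound each $\E\psi_H(R_0-\rho)$.

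\paragraph{Step 2: averaging over test times.} Fix $H_0\le H<\lambda\sqrt{n/k}$ and put $\ell=\lceil kH^2/\lambda^2\rceil$, so that $n^{2/3}\le\ell\le n$. Let $I=[p-n^{-2/5},p+n^{-2/5}]$. For integers $|y|\le n^{3/5}/4$, define
\[T_y=\sum_{t=0}^{\ell-1}\One{U_t\in I}\,\psi_H\big(R_t-N_0(p)-y\big).\]
Let $\mathcal E$ be the event that $|N_t(x)-nx|\le n^{3/5}/8$ for all $0\le t<\ell$ and $x\in\{p,p\pm n^{-2/5}\}$. Markov's inequality for the twentieth moment gives $\PP(\mathcal E^c)\le C/n$. On $\mathcal E$, the integer $y=\rho-N_0(p)$ is in the allowed range. Moreover, on $\mathcal E$, for all allowed $y$,
\begin{equation}\label{eq:out}
|N_t(x)-N_0(p)-y|\ge n^{3/5}/2\ge6\lambda H\qquad\text{whenever }x\notin I.
\end{equation}
By stationarity, it follows that
\begin{equation}\label{eq:max}
|\E\psi_H(R_0-\rho)|=\Big|\frac1\ell\,\E\sum_{t=0}^{\ell-1}\psi_H(R_t-\rho)\Big|\le\frac1\ell\,\E\max_y|T_y|+\frac Cn.
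\end{equation}

Expand $T_y^{2m}$ into $\ell^{2m}$ terms, indexed by $t_1,\dots,t_{2m}$. In each term, condition on $U_{t_1},\dots,U_{t_{2m}}$, which we may take to lie in $I$. Then $L_i=R_{t_i}-N_0(p)-y$ has the form required by Lemma~\ref{lem:taylor}. An index in both windows contributes at most $n^{-2/5}$ to its variance, and at most $2\ell$ other indices appear. So we can take $v=3\ell$. The condition of the lemma holds with $a=2m$, because $1+\sqrt{v/j}\le6H/\lambda$. Therefore
\begin{equation}\label{eq:mom}
\E T_y^{2m}\le\E_0T_y^{2m}+n^{2m}2^{-k/4}\le\E_0T_y^{2m}+1.
\end{equation}

\paragraph{Step 3: the iid moment.} In this step the sequence is iid. Let $\delta_{t,0},\dots,\delta_{t,n}$ be the spacings into which the window at time $t$ cuts $[0,1]$. They are distributed as $E_i/\sum_{i'}E_{i'}$ for iid standard exponentials $E_i$. For an integer $z$ with $|z-np|\le n^{3/5}/2$, the values $\psi_H(i-z)$ with $|i-z|\le6\lambda H$ sum to zero, and the others are $O(e^{-\lambda})$. Bernstein's tail inequality for sums of exponentials and a union bound now give
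\[\Big|\sum_i\psi_H(i-z)\delta_{t,i}\Big|\lesssim\frac{\sqrt H}n,\qquad\sum_i\psi_H(i-z)^2\delta_{t,i}\lesssim\frac Hn\]
for all such $z$ and all $0\le t<\ell$, except with probability $Cn^2e^{-\lambda}$. By Hoeffding's inequality, we can include $\mathcal E^c$ in the exceptional event.

Take $z=N_0(p)+y$. By \eqref{eq:out}, off the exceptional event, the two sums above are the conditional mean and second moment of the $t$-th term of $T_y$ given the past, up to $O(e^{-\lambda})$. We apply the inequality of \citet{freedman}: for a martingale $M$ with increments bounded by $2$, the event that $\langle M\rangle\le s^2$ and $|M|\ge C(s\sqrt\lambda+\lambda)$ has probability at most $2e^{-\lambda}$. It shows that
\[|T_y|\lesssim\Gamma:=\ell\sqrt H/n+\sqrt{\ell H/n}+1\]
except with probability $Cn^2e^{-\lambda}$. Since $|T_y|\le n$ and $n^{2m+2}e^{-\lambda}\le1$, we get $(\E_0T_y^{2m})^{1/(2m)}\lesssim\Gamma$.

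\paragraph{Step 4: conclusion.} There are at most $n$ values of $y$, and $n^{1/(2m)}\le2$. So \eqref{eq:mom} gives $\E\max_y|T_y|\lesssim\Gamma$. Since $(n/k)^{1/3}\le H\lesssim(n/k)^{1/2}$, inequality \eqref{eq:max} yields
\[|\E\psi_H(R_0-\rho)|\lesssim\frac{\sqrt H}n+\frac1{\sqrt{nkH}}+\frac1{kH^2}\lesssim n^{-2/3}k^{-1/3}.\]
Summing over $H$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

Here constants may depend on $k$. For a finite set $T$ of times and $x\in[0,1]$, write
\[G_T(x)=\frac1{|T|}\sum_{t\in T}\big(\One{U_t\le x}-x\big).\]
In the next two lemmas, $g\in[1,n]$ is an integer, $N=n/g$, and $\varrho=\beta^{(k)}(g-1)^{1/k}$. The first is a chaining bound of Rademacher--Menshov type. The second includes a version of the representation of \citet{bahadur}.

\begin{lemma}\label{lem:mod}
For each time interval $T$ of length $\ell\in[g,n]$, there is a random variable $M_T$ with $\|M_T\|_2\lesssim1$ and the following property. For all $w\ge\delta\ge g/\ell$, and all $x,y\in[p-w,p+w]\cap[0,1]$ with $|x-y|\le\delta$,
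\[|G_T(x)-G_T(y)|\le M_T\big\{w^{1/k}\delta^{1/2-1/k}\sqrt{g/\ell}+\varrho\big\}.\]
\end{lemma}

\begin{lemma}\label{lem:thr}
If $\varrho\le2N^{-1/2}$, then for $1\le\ell\le n$:
\begin{enumerate}
\item[(a)] $\E|\qh_0-p|\lesssim N^{-1/2}$;
\item[(b)] $\E|\qh_0-p+G_{[-n,0)}(p)|\lesssim N^{-3/4}+\varrho$;
\item[(c)] $\E\max_{0\le t\le\ell}|\qh_t-\qh_0|\lesssim\sqrt{g\ell}/n+N^{-3/4}+\varrho$.
\end{enumerate}
\end{lemma}

Put $\gamma=(2k+1)/(3k+2)\in[\frac58,\frac23)$. Fix $\tau$, and let $\varepsilon$ be the expression in braces in the theorem. We may assume that $\varepsilon$ is less than a small constant. Take $g=\lfloor n\varepsilon^{1/\gamma}\rfloor\ge\tau+1$. Then $\varrho\le\varepsilon$ and $N^{-\gamma}\le\varepsilon\le2N^{-\gamma}$. In particular $N$ is large, Lemma~\ref{lem:thr} applies, and $N^{-3/4}+\varrho\le2\varepsilon$.

Choose a power of two $\ell_0\in[g,n]$ with $\ell_0/g\asymp N^2\varepsilon^2$. Then $\sqrt{g\ell_0}/n\asymp\varepsilon$, and $g/\ell_0\le C\varepsilon$ because $\gamma<2/3$. For $\ell_0\le\ell\le n$, set
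\[\delta_\ell=g/\ell+\max_{0\le t\le\ell}|\qh_t-\qh_0|,\qquad w_\ell=|\qh_0-p|+\delta_\ell.\]
Lemma~\ref{lem:thr} gives $\E\delta_\ell\lesssim\sqrt{g\ell}/n$ and $\E w_\ell\lesssim N^{-1/2}$. For any time interval $T$ of length $\ell$, Lemma~\ref{lem:mod} and H\"older's inequality now give
\begin{equation}\label{eq:osc}
\E\sup_{|x-\qh_0|\le\delta_\ell}|G_T(x)-G_T(\qh_0)|\lesssim N^{-\frac1{2k}}\Big(\frac{\sqrt{g\ell}}n\Big)^{\frac12-\frac1k}\sqrt{\frac g\ell}+\varepsilon\lesssim\varepsilon.
\end{equation}
For the last step, note that the first term decreases in $\ell$. At $\ell_0$ it has order $N^{-1-1/(2k)}\varepsilon^{-1/2-1/k}$, which is of order $\varepsilon$ by the choice of $\gamma$.

Consider the coverage obtained by holding the threshold fixed for $\ell$ steps:
\[c_\ell=\frac1\ell\sum_{t=0}^{\ell-1}\PP\{U_t\le\qh_0\}=\E\big[\qh_0+G_{[0,\ell)}(\qh_0)\big].\]
By stationarity, the true coverage is $\ell_0^{-1}\sum_{t=0}^{\ell_0-1}\PP\{U_t\le\qh_t\}$. Each $\qh_t$ here is within $\delta_{\ell_0}$ of $\qh_0$. So, by monotonicity and \eqref{eq:osc}, the true coverage differs from $c_{\ell_0}$ by $\lesssim\varepsilon$.

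Next, stationarity gives $\E G_{[0,\ell)}(\qh_0)=\E G_{[\ell,2\ell)}(\qh_\ell)$. Hence, for $\ell_0\le\ell\le n$, inequality \eqref{eq:osc} yields
\[|c_{2\ell}-c_\ell|=\tfrac12\big|\E\big[G_{[\ell,2\ell)}(\qh_0)-G_{[\ell,2\ell)}(\qh_\ell)\big]\big|\lesssim\varepsilon.\]
After $O(\log n)$ doublings we reach some $\ell\in(n/2,n]$. For this $\ell$,
\[|c_\ell-p|\le|\E\qh_0-p|+\E\big|G_{[0,\ell)}(\qh_0)-G_{[0,\ell)}(p)\big|\lesssim N^{-3/4}+\varrho\lesssim\varepsilon.\]
Here we used Lemma~\ref{lem:thr}(a,b), and Lemma~\ref{lem:mod} with $w=\delta=|\qh_0-p|+g/\ell$. Adding these bounds gives $|\err_n(U)|\lesssim\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:pair}}\label{pf:pair}

\paragraph{Step 1: the construction.} Divide $[0,1]$ into \emph{cells} of length $\delta=1/\lceil n^{5/8}\rceil$, and put $h=n\delta\asymp n^{3/8}$. Tile $\Z$ with alternating blocks $A,B$ of lengths $\lceil36h^2/\eta\rceil$ and $b=\lfloor\epsilon h^2\rfloor$. Here $\epsilon$ is a small constant, on which $c,C$ do not depend. Let $\qh_t$ be the threshold computed from the iid sequence $V$, and let
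\[\widetilde q_t=2p-\frac1n\#\{s\in[t-n,t-1]:V_s\le p\}\]
be its linear approximation.

Fix a block $B$, with first time $t_0$, and define $m,X,\cG$ from the block $A$ just before it. The variable $q^*=\widetilde q_{t_0}+(X-m/2)/n$ is $\cG$-measurable and depends only on entries before $B$. Call the cell containing $q^*$, if there is one, the \emph{marked} cell. At least $n/2$ entries of the window at $t_0$ lie outside $A$, and their contribution to the count is binomial with atoms at most $C/\sqrt n$. Hence each cell $I$ is marked with probability $\pi_I\le Ch/\sqrt n\le Cn^{-1/8}$.

If $m\ge36h^2$, then $\PP\{|X-m/2|\le h\mid\cG\}\le(2h+1)/\sqrt m\le\frac12$. In that case, let $w(x)=1$ for $|x-m/2|\le h$, and elsewhere let $w$ be the constant in $[-1,0]$ that makes $\E[w(X)\mid\cG]=0$. If $m<36h^2$, let $w=0$. By symmetry, $w$ is also orthogonal to linear functions, so \eqref{eq:hide} holds with $k=1$. Using fresh randomness, draw a sign $\omega$ with $\E[\omega\mid V]=w(X)$.

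Let $V_t^-\le V_t^+$ be the pair consisting of $V_t$ and its reflection about the center of its cell. Outside the $B$-blocks, set $U_t=V_t$. For $t\in B$, set $U_t=V_t^{\xi_t}$, where the signs $\xi_t$ are chosen as follows.
\begin{itemize}
\item Every entry of $B$ in the marked cell receives the sign $\omega$.
\item Each other cell $I$ is treated independently, with fresh randomness. With probability $\lambda_I$, its entries from $B$ receive a uniformly random \emph{balanced} sign vector, meaning one whose sum is in $\{-1,0,1\}$. Otherwise they receive iid fair signs.
\end{itemize}
Two coordinates of a balanced vector of length $M\ge2$ have correlation at most $-1/M$. Let $-\kappa$ be the average of this correlation over $M\sim2+\Bin(b-2,\delta)$. Jensen's inequality gives $\kappa\ge1/(2+b\delta)$. We take
\[\lambda_I=\frac{\pi_I}{(1-\pi_I)\kappa}\le Cn^{-1/8}(2+\epsilon n^{1/8}),\]
which is at most $1$ for small $\epsilon$ and large $n$.

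\paragraph{Step 2: pairwise independence.} Let $s<t$. If $t$ is outside the $B$-blocks, then $U_t=V_t$ is independent of $U_s$.

If $t\in B$ and $s$ precedes $B$, then the pair $V_t^\pm$ is independent of $U_s$. Given $U_s$, $V_t^\pm$ and the marked cell, the sign $\xi_t$ is fair. This follows from \eqref{eq:hide} if $V_t$ is in the marked cell, and from symmetry otherwise. So $U_t$ is uniform and independent of $U_s$.

Finally, let $s,t\in B$, and condition on $V_s^\pm$ and $V_t^\pm$. As before, each sign is fair. If the two cells differ, at least one is unmarked, so $\xi_s\xi_t$ has mean zero. If both cells equal $I$, the mean is $\pi_I-(1-\pi_I)\lambda_I\kappa=0$, because the marked cell is independent of the entries in $B$. In either case the two signs are independent and fair, so $U_s$ and $U_t$ are independent and uniform.

\paragraph{Step 3: the threshold hardly changes.} Let $\qh^{\,U}_t$ be the threshold computed from $U$. We claim that, for every $t$,
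\begin{equation}\label{eq:same}
\PP\big\{\One{U_t\le\qh^{\,U}_t}\ne\One{U_t\le\qh_t}\big\}\le Cn^{-2/3}.
\end{equation}
Let $N^U(x)$ and $N^V(x)$ count the entries below $x$ in the two windows at time $t$, and put $Z=N^U(U_t)-N^V(U_t)$. Each entry stays in its cell, so the two thresholds lie in the same cell. If the indicators differ, then $V_t$ lies in that cell, and either $|N^V(U_t)-r|\le n^{1/3}$ or $|Z|>n^{1/3}$.

The first alternative has probability at most $Cn^{-2/3}$. Indeed, $U_t$ is $V_t$ or its reflection, and each of these is uniform and independent of the earlier entries of $V$.

For the second alternative, condition on $V_t$ and fix $x\in\{V_t^-,V_t^+\}$. If $t$ is in a $B$-block, the contribution of that block to $N^U(x)-N^V(x)$ is bounded in absolute value by a $\Bin(b-1,\delta)$ variable, whose second moment is at most $Ch$. The rest of the two windows is independent of $V_t$. Its contribution is the difference of two counts in a subinterval of one cell. These counts have equal means, and by Step~2 their variances are at most $h$. Thus $\E[Z^2\mid V_t]\le Ch$. Except with probability $Ce^{-cn^{1/5}}$, the cell of $\qh_t$ lies within $n^{-2/5}$ of $p$. By Chebyshev's inequality, the second alternative therefore contributes at most $Cn^{-2/5}hn^{-2/3}\le Cn^{-2/3}$. This proves \eqref{eq:same}.

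\paragraph{Step 4: coverage.} Outside the $B$-blocks, $\PP\{U_t\le\qh_t\}=r/(n+1)$. For $t\in B$, use the identity
\[\One{U_t\le q}=\tfrac12\big(\One{V_t^-\le q}+\One{V_t^+\le q}\big)-\tfrac12\xi_t\One{V_t^-\le q<V_t^+},\]
together with $\E[\xi_t\mid V]=w(X)\One{V_t\text{ is in the marked cell}}$. Let $z$ be the center of the marked cell, and put $\Lambda(q)=(\delta/2-|q-z|)_+$. If no cell is marked, put $\Lambda=0$. Integrating over $V_t$ gives
\[\PP\{U_t\le\qh_t\}=\frac r{n+1}-\E[w(X)\Lambda(\qh_t)].\]
The function $\Lambda$ is $1$-Lipschitz. Lemma~\ref{lem:thr}(b), applied to $V$ with $g=1$ and $\varrho=0$, gives $\E|\qh_t-\widetilde q_t|=o(\delta)$. A variance calculation gives $\E|\widetilde q_t-\widetilde q_{t_0}|\le\sqrt b/n\le\sqrt\epsilon\,\delta$. So replacing $\qh_t$ by $\widetilde q_{t_0}$ changes the last expectation by at most $(\sqrt\epsilon+o(1))\delta$.

With probability tending to one, a cell is marked and $m\ge36h^2$. Off this event, $w(X)\Lambda(\widetilde q_{t_0})=0$. On it, $\Lambda(\widetilde q_{t_0})>0$ forces $|X-m/2|\le h$, and hence $w(X)=1$. Moreover, $\Lambda(\widetilde q_{t_0})\ge\delta/4$ when $X$ lies in a certain $\cG$-measurable subinterval of $[m/2-h,m/2+h]$ of length $h/2$. Since $m\asymp h^2$, this has conditional probability at least $c$ by the Berry--Esseen theorem. For small $\epsilon$ and large $n$, we conclude that
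\[\PP\{U_t\le\qh_t\}\le\frac r{n+1}-c\delta\qquad(t\in B).\]
The $B$-blocks occupy a fraction at least $c\epsilon$ of all times. Let $S$ be $U$ shifted uniformly over one period. Then $S$ is stationary and pairwise independent, and \eqref{eq:same} gives $\err_n(S)\le Cn^{-2/3}-c\epsilon\delta$. As $\delta\asymp n^{-5/8}$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

Any $k$ coordinates of $\Delta^0_{j,\tau}(\bS)$ or of $\Delta^1_{j,\tau}(\bS)$ are distinct entries of $S$. This gives the first claim.

For the converse, take times $1\le t_1<\dots<t_a\le m$ with $2\le a\le k$. Use $\tau=0$, $j=m-t_1$ and $I=\{t_1,\dots,t_a\}$. The assumption and stationarity give
\[(S_{t_1},S_{t_2},\dots,S_{t_a})\eqd(S_m,S_{t_2-t_1},\dots,S_{t_a-t_1})\eqd(S_{t_1+m},S_{t_2},\dots,S_{t_a}).\]
So the earliest time can be postponed by any sufficiently large amount without changing the law. Doing this $a$ times, we obtain the law of $(S_{s_1},\dots,S_{s_a})$, where each $s_i$ need only be sufficiently large given the preceding ones. Average over $s_a$, then over $s_{a-1}$, and so on. For bounded measurable $f_i$, the ergodic theorem gives
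\begin{equation}\label{eq:prod}
\E\prod_if_i(S_{t_i})=\E\prod_i\E[f_i(S_0)\mid\mathcal I],
\end{equation}
where $\mathcal I$ is the invariant $\sigma$-field.

Now let $a\le k/2$, and put
\[Y_s=\prod_if_i(S_{t_i+s}),\qquad Y=\E[Y_0\mid\mathcal I],\qquad M=\prod_i\E[f_i(S_0)\mid\mathcal I].\]
By \eqref{eq:prod} with $2a$ times, both $\E[Y_0Y_s]$ and $\E[Y_0\prod_if_i(S_{s_i})]$ equal $\E M^2$ whenever the times involved are distinct. Averaging over $s$, and over the $s_i$, gives $\E Y^2=\E[YM]=\E M^2$. Hence $Y=M$ almost surely. Letting the $f_i$ range over indicators of rational half-lines completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:single}}\label{pf:single}

Mixtures of stationary $k$-wise independent laws with uniform marginals have the same properties, and $\err_n$ is affine in the law. Start with the weight $\pi_1=1/2$. Given $\pi_i$, choose $n_i$ larger than all earlier choices, and so large that Theorem~\ref{thm:lower} applies and
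\[c\pi_ik^{-1/3}n_i^{-2/3}\ge\epsilon_{n_i}n_i^{-2/3}+3/n_i.\]
Of the two examples for $n_i$, take one whose error agrees in sign with the weighted total error of the first $i-1$ components at $n_i$. Then set $\pi_{i+1}=\min(\pi_i/2,1/n_i)$. Mix the examples with weights $\pi_i$, and give any remaining weight to the iid law. At $n_i$, the later components contribute at most $2/n_i$ in absolute value, and the iid component contributes at most $1/n_i$. \qed

\subsection{Proofs of the lemmas}\label{pf:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:flip}}

For $1\le i\le n$, let $Q_i$ and $Q'_i$ be the $i$-th order statistics of $V$ over $W_t$ and $W'_t$. Then $d_t(v)\ne0$ exactly when $1\le r+v\le n$ and $V_t$ lies between $Q_{r+v}$ and $Q'_{r+v}$. We first show that
\begin{equation}\label{eq:QQ}
\E(Q_i-Q'_i)^2\le4b/n^2.
\end{equation}
In the sorted list of the $n+b$ entries over $W_t\cup W'_t$, let $Q_i$ and $Q'_i$ have positions $i+K$ and $i+K'$. Given $Q_i$, we have $K\sim\Bin(b,Q_i)$, so $\operatorname{Var}K\le b/4+b^2/(4n)\le b/2$. Since $K'\eqd K$, it follows that $\E(K-K')^2\le2b$. The pair $(K,K')$ depends only on the ordering of the entries, so it is independent of the sorted values. A sum of $j$ spacings of these values has second moment at most $2j^2/n^2$. This proves \eqref{eq:QQ}.

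(a) The upper bound follows from \eqref{eq:QQ}, since $V_t$ is independent of both windows. For the lower bound, let $R^\circ$ count the entries over $W_t\cap W'_t$ that are below $V_t$. It is uniform on $\{0,\dots,n-b\}$. At least $u$ of its values $i$ satisfy $|r-i-pb|\le u$. Given $R^\circ=i$ for such an $i$, the variable $V_t$ has a Beta law with mean $p+O(u/n)$ and variance $O(1/n)$. So $|V_t-p|\le C/\sqrt n$ with conditional probability at least $\frac12$. In that case $V_t$ is central and $|bV_t-(r-i)|\le Cu$.

Given $R^\circ$ and $V_t$, the variables $R_t-R^\circ$ and $R'_t-R^\circ$ are independent $\Bin(b,V_t)$. Since $u=\sqrt b$ is large, the Berry--Esseen theorem shows that $R_t<r\le R'_t$ then has conditional probability at least $c$. Summing over $i$ gives the lower bound.

(b) We may assume $1\le r+v\le n$. In the windows of $s$ and of $t$, replace $V_t$ and $V_s$ by independent copies. Each window changes in at most one entry. So its original $i$-th order statistic lies between the new order statistics of ranks $i-1$ and $i+1$, read as $0$ and $1$ at the ends. Hence $d_t(0)d_s(v)\ne0$ implies that $V_t\in I_t$ and $V_s\in I_s$, for random intervals $(I_t,I_s)$ independent of $(V_t,V_s)$. The length of each interval is at most a difference as in \eqref{eq:QQ} plus four spacings. By Cauchy--Schwarz, the probability is at most $\E[|I_t||I_s|]\le Cb/n^2$.

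(c) We have $\sum_v|d_t(v)|=|R_t-R'_t|\le M$, where
\[M=\sup_x\big|\#\{s\in W_t\setminus W'_t:V_s<x\}-\#\{s\in W'_t\setminus W_t:V_s<x\}\big|.\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E M^2\le Cb$. Integrating over $V_t$ and using \eqref{eq:QQ}, the sum in (c) is at most $\E[|Q_r-Q'_r|M]\le Cb/n$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bern}}

Let $X\sim\Bin(m,\frac12)$, write $X-m/2=\frac12\sum_j\xi_j$ with iid signs $\xi_j$, and normalize so that $\|g\|_1=\E|P(X)|=1$. A polynomial $f$ of degree at most $k$ in the signs satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ and $\|f\|_2\le e^k\|f\|_1$ \citep[Theorems 9.21 and 9.22]{odonnell}. So $P(X)$ and $P(X)(X-m/2)/\sqrt m$ have degree at most $k+1$ and $L^2$ norm at most $C^k$.

For $|\vartheta|\le\pi$, consider $e^{i\vartheta(X-m/2)}=\prod_j\{\cos(\vartheta/2)+i\xi_j\sin(\vartheta/2)\}$. Its projection onto degrees at most $k+1$ has squared norm
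\[\PP\{\Bin(m,\sin^2(\vartheta/2))\le k+1\}\le2^{k+1}\big(1-\tfrac12\sin^2(\vartheta/2)\big)^m\le2^{k+1}e^{-m\vartheta^2/20}.\]
By Cauchy--Schwarz, $\widehat g(\vartheta)=\sum_xg(x)e^{i\vartheta(x-m/2)}$ satisfies $|\widehat g|+m^{-1/2}|\widehat g\,'|\le C^ke^{-m\vartheta^2/40}$. Put $\vartheta_0=C_1\sqrt{k/m}$ for a large absolute constant $C_1$. Then
\begin{equation}\label{eq:ghat}
|\widehat g(\vartheta)|+m^{-1/2}|\widehat g\,'(\vartheta)|\le e^{-m\vartheta^2/80}\qquad(\vartheta_0\le|\vartheta|\le\pi).
\end{equation}
The lemma is trivial if $\vartheta_0>1$, so assume $\vartheta_0\le1$.

Let $a$ be a sequence with transform $\widehat a(\vartheta)=\sum_xa(x)e^{i\vartheta(x-x_0)}$, for any center $x_0$. For $0<\lambda\le1$, Cauchy--Schwarz with weights $1+\lambda^2(x-x_0)^2$ and Parseval's identity give
\begin{equation}\label{eq:carlson}
\|a\|_1^2\le\frac C\lambda\int_{-\pi}^\pi\big(|\widehat a|^2+\lambda^2|\widehat a\,'|^2\big).
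\end{equation}
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The difference sequence $g(\cdot+1)-g$ has transform $(e^{-i\vartheta}-1)\widehat g$. Write it as $\kappa*g+a$, where
\[\widehat\kappa(\vartheta)=(e^{-i\vartheta}-1)\chi(\vartheta/\vartheta_0),\qquad\widehat a(\vartheta)=(e^{-i\vartheta}-1)\{1-\chi(\vartheta/\vartheta_0)\}\widehat g(\vartheta),\]
with centers $0$ and $m/2$ respectively. Inequality \eqref{eq:carlson} with $\lambda=\vartheta_0$ gives $\|\kappa\|_1\le C\vartheta_0$. With $\lambda=m^{-1/2}$ and \eqref{eq:ghat}, it gives
\[\|a\|_1^2\le C\sqrt m\int_{-\pi}^{\pi}(\vartheta^2+1/m)e^{-m\vartheta^2/40}\,d\vartheta\le C/m.\]
Thus $\|\kappa*g+a\|_1\le C\sqrt{k/m}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:taylor}}

Put $Z_i=L_i-\E L_i$, noting that $\E L_i=\E_0L_i$. Expand the function $s\mapsto\prod_if(\E L_i+sZ_i)$ about $s=0$ to order $j-1$, and evaluate at $s=1$. The Taylor polynomial is a sum of functions of fewer than $j$ entries, so it has the same mean under both laws. By the Leibniz rule, the remainder is at most $(2\sum_i|Z_i|/H)^j/j!$ in absolute value.

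The $j$-th moment of $Z_i$ is also the same under both laws, and Bernstein's inequality for independent sums gives $\|Z_i\|_j\le C(\sqrt{jv}+j)$. Since $j!\ge(j/e)^j$, the remainder has mean absolute value at most $\{Ca(1+\sqrt{v/j})/H\}^j\le4^{-j}$ under either law. \qed

\subsubsection{Proof of Lemma~\ref{lem:mod}}

Put $\nu=\ell/g$, and write $G_T(I)$ for the increment of $G_T$ over an interval $I$. Let $\mathcal J$ be a family of disjoint intervals of common length $d\ge1/(2\nu)$. We claim that
\begin{equation}\label{eq:cells}
\E\sum_{I\in\mathcal J}G_T(I)^k\le C\big\{|\mathcal J|(d/\nu)^{k/2}+\varrho^k\big\}.
\end{equation}
By convexity, it suffices to prove this with $T$ replaced by one of its residue classes modulo $g$, each of which has at least $\nu/2$ elements. Expand the $k$-th power. For any $t_1,\dots,t_k$ in the class, the variable $\sum_I\prod_i(\One{U_{t_i}\in I}-d)$ is bounded by $2$ in absolute value. Its mean is therefore within $4\varrho^k$ of the iid value. For iid entries, Rosenthal's inequality bounds each $k$-th moment by $C(d/\nu)^{k/2}$, because $\nu d\ge\frac12$. This proves \eqref{eq:cells}.

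Let $d_0$ be the power of two in $[1/(2\nu),1/\nu)$. For powers of two $d_0\le d\le w'\le1$, apply \eqref{eq:cells} to the at most $4w'/d$ dyadic intervals of length $d$ that meet $[p-w',p+w']$. Taking the maximum over these intervals, we find that
\[M_{d,w'}=\frac{\max_I|G_T(I)|}{(w')^{1/k}d^{1/2-1/k}\nu^{-1/2}+\varrho}\qquad\text{satisfies}\qquad\|M_{d,w'}\|_k\le C.\]
Given $w,\delta,x,y$ as in the lemma, let $w'$ be the smallest power of two that is at least $\min(w,1)$. The interval between $x$ and $y$ is a union of at most two dyadic intervals of each length in $[d_0,\delta]$, and at most two end pieces. Each end piece lies in a dyadic interval $I$ of length $d_0$, so the increment over it is at most $|G_T(I)|+d_0$ in absolute value. Also $d_0\le w^{1/k}\delta^{1/2-1/k}\nu^{-1/2}$. So the lemma holds with $M_T=C\log n\,(1+\sum_{d,w'}M_{d,w'})$, where the sum has $O(\log^2n)$ terms. \qed

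\subsubsection{Proof of Lemma~\ref{lem:thr}}

Lemma~\ref{lem:mod} with $w=\delta=1$ gives
\begin{equation}\label{eq:sup}
\big\|\sup_x|G_T(x)|\big\|_2\lesssim\sqrt{g/|T|}+\varrho
\end{equation}
for time intervals with $g\le|T|\le n$. The bound is trivial for $|T|<g$.

Let $\Fh_t$ be the empirical distribution function of the window at time $t$, and put $D_\ell=\max_{0\le t\le\ell}\sup_x|\Fh_t(x)-\Fh_0(x)|$. We have $n(\Fh_t-\Fh_0)=t(G_{[0,t)}-G_{[-n,t-n)})$. Each of these time intervals splits into at most one block of each length $2^j\le\ell$, and as $t$ varies there are at most $\ell/2^j$ possible blocks of that length. Bounding a maximum by the root of a sum of squares, we obtain from \eqref{eq:sup} that
\[\E D_\ell\lesssim\frac1n\sum_{2^j\le\ell}\sqrt{\ell/2^j}\;2^j\big(\sqrt{g/2^j}+\varrho\big)\lesssim\frac{\sqrt{g\ell}}n+\varrho.\]

Write $G=G_{[-n,0)}$. Since $\Fh_t(\qh_t-)<r/n\le\Fh_t(\qh_t)$ and $p\le r/n\le p+2/n$, for $0\le t\le\ell$ we have
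\begin{equation}\label{eq:inv}
-G(\qh_t)-D_\ell\le\qh_t-p\le-G(\qh_t-)+D_\ell+2/n.
\end{equation}
Hence $|\qh_t-p|<w_0:=\sup|G|+D_n+3/N$ for all $0\le t\le n$. As $\E w_0\lesssim N^{-1/2}$, this proves (a).

Let $\Omega=\sup_{|x-p|\le w_0}|G(x)-G(p)|$. Lemma~\ref{lem:mod} with $w=\delta=w_0$, followed by Cauchy--Schwarz, gives $\E\Omega\lesssim N^{-3/4}+\varrho$. By \eqref{eq:inv},
\[|\qh_t-p+G(p)|\le\Omega+D_\ell+2/n\qquad(0\le t\le\ell).\]
Taking $\ell=0$, so that $D_\ell=0$, gives (b). The triangle inequality then gives (c). \qed

\end{document}
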